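# GLOBAL CONVERGENCE AND FINITE TERMINATION OF NEWTON'S METHOD FOR ENTIRE MAPS OF $\mathbb C^m$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when Newton's method has infinite radius of convergence at a simple zero of an entire map of $\mathbb C^m$. This happens exactly when the derivative is invertible everywhere and the method reaches the zero, without error, in at most $m$ steps. If the method does not terminate in $m$ steps, then almost every complex line carries a nonpolar set of initial points whose Newton sequences are well defined but converge to no simple zero. For holomorphic operators on complex Banach spaces, we bound the radius of uniform convergence from above in terms of the second derivative at the zero, provided that this derivative is invertible in one direction. Examples show that the number $m$ is optimal, and that the termination theorem fails over the reals and in infinite dimension.

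2020 Mathematics Subject Classification: Primary 65H10, 65J15; Secondary 32H50, 32U05.

Key words and phrases: Newton's method, radius of convergence, ratio of convergence, finite termination, entire map, plurisubharmonic function.

## 1. Introduction

This paper asks how far from a solution $x^\star$ of the equation

$$F(x)=0 \tag{1.1}$$

an iteration can start and still converge to it. Here $F$ is a holomorphic operator from an open subset $\mathcal D$ of a complex Banach space $\mathcal X\ne\{0\}$ into a complex Banach space $\mathcal Y$. The zero $x^\star$ is *simple*, meaning that $F'(x^\star)$ has a bounded inverse. Systems of polynomial or exponential equations are the basic examples.

Newton's method

$$x_{n+1}=N(x_n),\qquad N(x)=x-F'(x)^{-1}F(x)\qquad(n\ge0),\quad(x_0\in\mathcal D) \tag{1.2}$$

converges quadratically on some ball about $x^\star$. Radii for such a ball are known under Lipschitz conditions [1], [15], [19] and under $\gamma$–conditions [11], [18], [20]. These are lower bounds, and where they are called optimal, the reference is to a worst operator in a class. They do not say how large the radius can be for a given operator. Over the reals it is infinite for many monotone convex operators [13]. For Newton basins of entire functions of one variable, see [12].

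Argyros and Hilout [2] asked for conditions under which Newton's method attains the largest radius and the smallest ratio of convergence. The largest possible radius is infinity, and the strongest possible reduction of the error is to zero. We therefore study the extreme form of their question:

*For which operators is the radius infinite, and what does an infinite radius imply about the errors?*

In Section 2 we show that, for entire maps of $\mathbb C^m$, the first extreme forces the second. **If (1.2) is well defined and convergent for every $x_0\in\mathbb C^m$, then $x_m$ is the exact solution for every $x_0$.** This follows from a stronger alternative, Theorem 2.5, which allows $F'$ to be singular at some points and assumes nothing about higher derivatives. The underlying result, Theorem 2.4, covers every stationary holomorphic iteration in finite dimension whose derivative at the fixed point is nilpotent.

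We also list all polynomial systems in two unknowns with infinite radius (Proposition 2.7). Then we return to Banach spaces and bound the radius from above, under a covering hypothesis (Theorem 2.8) or an invertibility hypothesis on $F''(x^\star)$ (Theorem 2.9). The closest earlier results that we know belong to complex dynamics [6], [9], and we compare them with ours after the proofs. The paper ends with examples.

## 2. Radius of convergence of Newton's method (1.2)

We write $U(x,r)$ for the open ball with center $x$ and radius $r$, $\Delta$ for the unit disc, and $T^n$ for the $n$th iterate of a map $T$. The Newton operator $N$ is holomorphic on the open set where $F'$ is invertible, and

$$N(x^\star+h)=x^\star+A(h,h)+O(\|h\|^3),\qquad A=\tfrac12F'(x^\star)^{-1}F''(x^\star). \tag{2.1}$$

**Definition 2.1.** *Let $T:\Omega\to\mathcal X$ be holomorphic on an open set $\Omega\subseteq\mathcal X$. Suppose that $T(x^\star)=x^\star$ and that $T'(x^\star)$ is nilpotent.*

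- *The **basin** $\mathcal A$ is the set of points of $\Omega$ whose iterates stay in $\Omega$ and tend to $x^\star$.*
- *The **radius** $R$ is the supremum of the numbers $r$ such that $U(x^\star,r)\subseteq\mathcal A$ and $T^n\to x^\star$ uniformly on $U(x^\star,r)$.*
- *$T$ **terminates in $n$ steps** if $T^n\equiv x^\star$ near $x^\star$. It **terminates** if this holds for some $n$.*
- *A pair $(p,v)\in\mathcal X\times\mathcal X$ is **attracted** if $\{\zeta\in\mathbb C:p+\zeta v\notin\mathcal A\}$ is polar, that is, has logarithmic capacity zero.*

In a suitable equivalent norm, $\|T'(x^\star)\|<1/2$. If $B$ is a small ball about $x^\star$ in this norm, then $\mathcal A$ is the increasing union of the open sets $T^{-n}(B)$. Hence $\mathcal A$ is open, and convergence is uniform on its compact subsets. In finite dimension, $R$ is therefore just the radius of the largest ball about $x^\star$ contained in $\mathcal A$.

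We abbreviate plurisubharmonic to psh, and we count the constant $-\infty$ as psh. A set is pluripolar if it lies locally in the $-\infty$ set of a psh function that is not identically $-\infty$. Such sets have Lebesgue measure zero, and countable unions of them are pluripolar. The upper semicontinuous regularization of $u$ is denoted by $u^*$. We use three known results.

**(P1)** Let $u_n$ be psh on a domain in $\mathbb C^m$ and locally uniformly bounded above, and put $u=\limsup u_n$. Either $u_n\to-\infty$ locally uniformly, or $u^*$ is psh, $u^*\not\equiv-\infty$, and $u=u^*$ outside a pluripolar set [4], [8], [10].

**(P2)** The complement in $\mathbb C$ of a closed polar set is connected. Every subharmonic function on it that is bounded above is constant [14, §3.6].

**(P3)** Let $K(\lambda)\subset\mathbb C$ be nonempty compact sets depending upper semicontinuously on $\lambda\in\Delta$. If $\{(\lambda,\eta)\in\Delta\times\mathbb C:\eta\notin K(\lambda)\}$ is pseudoconvex, then $\log\operatorname{cap}K(\lambda)$ is subharmonic or identically $-\infty$. This is Yamaguchi's theorem [21]; see also [17] and [3, Chapter VII].

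The first lemma accounts for the number $m$.

**Lemma 2.2.** *Let $B\subseteq\mathbb C^m$ be a domain and $T:B\to B$ a holomorphic map. Let $\rho_n$ be the largest rank of $(T^n)'$ on $B$, and put $\rho=\rho_m$. Then $\rho_n=\rho$ for all $n\ge m$.*

*Moreover, let $\rho>0$ and $l\ge1$. For every $z$ outside a proper analytic subset of $B$, the point $T^l(z)$ has a neighborhood $V\subseteq B$ with holomorphic coordinates*

$$(\pi,\tilde\pi):V\longrightarrow\Delta^{\rho}\times\Delta^{m-\rho}$$

*such that $T^m|_V$ depends only on $\pi$, and $\pi\circ T^l$ is a submersion at $z$.*

*Proof.* The identity $T^{n+1}=T\circ T^n$ gives $\rho_{n+1}\le\rho_n$. Each $T^n$ has rank $\rho_n$ outside a proper analytic subset of $B$.

Suppose that $\rho_{j+l}=\rho_j=k>0$, and take any $z$ at which $T^{j+l}$ has rank $k$. Since $T^{j+l}=T^j\circ T^l$, the map $T^j$ has rank $k$ at $T^l(z)$, and hence nearby. The constant rank theorem gives product coordinates on a neighborhood $V$ of $T^l(z)$ in which

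$$T^j=\iota\circ\pi, \tag{2.2}$$

where $\pi:V\to\Delta^k$ is the projection and $\iota$ is an embedding. As $T^{j+l}=\iota\circ\pi\circ T^l$ near $z$, the map $\pi\circ T^l$ is a submersion at $z$.

Take $l=1$. On $V$ we have $T^{j+1}=T\circ\iota\circ\pi$, so $T\circ\iota$ has rank $k$ on a dense subset of $\Delta^k$. Near $z$ we have

$$T^{j+2}=(T\circ\iota)\circ(\pi\circ T),$$

and $\pi\circ T$ is a submersion, hence open. Thus $\rho_{j+2}=k$.

Consequently the ranks decrease strictly until they become constant. Since $\rho_0=m$, they are constant from index $m$ on. The second assertion is (2.2) with $j=m$. □

Next we construct a potential that measures the speed of convergence. The order of convergence is not known in advance, so we normalize by the errors themselves.

**Lemma 2.3.** *Let $T$ be as in Definition 2.1, with $\mathcal X=\mathbb C^m$ and $x^\star=0$. Suppose that $T$ does not terminate in $m$ steps. Let $\mathcal A_0$ be the component of $\mathcal A$ containing $0$. Then there are positive numbers $a_n\to\infty$ such that the function*

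$$u=\limsup_{n\to\infty}u_n,\qquad u_n=\frac{\log\|T^n\|}{a_n},$$

*has the following properties on $\mathcal A_0$:*

$$u^*\le0,\qquad u^*(0)=-\infty,\qquad \{u=-\infty\}\ \text{is pluripolar}.$$

*Proof.* Since $a_n\to\infty$, the choice of norm does not affect $u$. Choose one with $\|T'(0)\|<1/2$. We have $(T^m)'(0)=0$, so there are a ball $B=U(0,r)$ with $r<1$ and $\overline B\subset\Omega$, and a constant $C$, such that

$$\|T(z)\|\le\tfrac12\|z\|,\qquad\|T^m(z)\|\le C\|z\|^2\qquad(z\in\overline B). \tag{2.3}$$

By hypothesis $\rho_m>0$. Lemma 2.2 shows that no iterate vanishes identically on $B$. Set

$$a_n=-\log\max_{\overline B}\|T^n\|.$$

These numbers are positive and finite, and they tend to infinity.

The functions $u_n$ are psh on $\mathcal A_0$. On each compact subset they are negative for large $n$, and $\max_{\overline B}u_n=-1$. The second alternative of (P1) therefore holds. In particular $\{u=-\infty\}$ is pluripolar. Also $u^*\le0$ on $\mathcal A_0$ and $u^*\le-1$ on $B$.

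It remains to find $u^*(0)$. By (2.3), on $B$ we have

$$u_n\circ T^m=\frac{\log\|T^m\circ T^n\|}{a_n}\le2u_n+\frac{\log C}{a_n},$$

and so

$$u\circ T^m\le2u. \tag{2.4}$$

We want to replace $u$ by $u^*$ here. This needs an argument, because $T^m(B)$ may itself be pluripolar.

Take $z$ and $V$ as in Lemma 2.2, with $l=m$. On $V$, the functions $u_n$ with $n\ge m$ depend only on $\pi$. The same is then true of $u$ and $u^*$. Hence the null set $\{u\ne u^*\}\cap V$ has the form $\pi^{-1}(E)$, and $E$ is null in $\Delta^\rho$ by Fubini's theorem. Since $\pi\circ T^m$ is a submersion near $z$, the preimage of $E$ is null near $z$. Thus $u\circ T^m=u^*\circ T^m$ almost everywhere near $z$.

Countably many such neighborhoods cover almost all of $B$. Therefore (2.4) gives

$$u^*\circ T^m\le2u^*\qquad\text{almost everywhere on }B.$$

Both sides are psh. Averaging over Euclidean balls that shrink to $0$, and using $T^m(0)=0$, we obtain $u^*(0)\le2u^*(0)$. No negative real number satisfies this inequality. Since $u^*(0)\le-1$, it follows that $u^*(0)=-\infty$. □

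We can now prove the termination theorem for general iterations.

**Theorem 2.4.** *Let $T$ be as in Definition 2.1, with $\mathcal X=\mathbb C^m$, and suppose that $T$ does not terminate in $m$ steps. Then:*

(i) *the vectors $v$ for which $(x^\star,v)$ is attracted form a pluripolar subset of $\mathbb C^m$;*

(ii) *if $\Omega$ is pseudoconvex, the attracted pairs form a pluripolar subset of $\mathbb C^{2m}$.*

*Proof.* We may assume $x^\star=0$.

(i) Let $(0,v)$ be attracted. By (P2), the open set $G=\{\zeta:\zeta v\in\mathcal A\}$ is connected, so $\zeta v\in\mathcal A_0$ for all $\zeta\in G$. With the notation of Lemma 2.3, put

$$w(\zeta)=u(\zeta v)=\limsup_{n\to\infty}u_n(\zeta v)\qquad(\zeta\in G).$$

By (P1) in one variable, $w^*$ is subharmonic or identically $-\infty$. It is at most $0$, so it is constant by (P2). The function $\zeta\mapsto u^*(\zeta v)$ is upper semicontinuous and dominates $w$. Hence $w^*(0)\le u^*(0)=-\infty$, and $w\equiv-\infty$.

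Thus $v/k$ belongs to the pluripolar set $Z=\{u=-\infty\}$ for all large integers $k$. All such vectors $v$ lie in the pluripolar set $\bigcup_{k\ge1}kZ$.

(ii) Since $\Omega$ is pseudoconvex, induction shows that each $T^{-n}(B)$ is pseudoconvex. So is their increasing union $\mathcal A$. For $p\in\mathcal A$ and $v\in\mathbb C^m$, define

$$K(p,v)=\{0\}\cup\{\eta\ne0:p+v/\eta\notin\mathcal A\},\qquad\Phi(p,v)=\log\operatorname{cap}K(p,v).$$

Because $\mathcal A$ is open, the sets $K(p,v)$ are locally uniformly bounded and have closed graph. They are therefore compact and vary upper semicontinuously. Capacity is continuous along decreasing sequences of compact sets, so $\Phi$ is upper semicontinuous. The pair $(p,v)$ is attracted exactly when $\Phi(p,v)=-\infty$.

Let $\lambda\mapsto(p(\lambda),v(\lambda))$ be an affine disc in $\mathcal A\times\mathbb C^m$. The complement of the graph of $K$ over this disc is the preimage of $\mathcal A$ under the holomorphic map

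$$\Delta\times(\mathbb C\setminus\{0\})\ni(\lambda,\eta)\longmapsto p(\lambda)+v(\lambda)/\eta.$$

This preimage is pseudoconvex. By (P3), $\Phi$ is psh.

Suppose that $\Phi\equiv-\infty$ on $\mathcal A'\times\mathbb C^m$ for some component $\mathcal A'$ of $\mathcal A$. By (P2), a line through $0$ and a point of $\mathcal A'$ then meets $\mathcal A$ in a connected set. Hence $\mathcal A'=\mathcal A_0$ and every pair $(0,v)$ is attracted, contrary to (i). It follows that the attracted pairs with $p\in\mathcal A$ form a pluripolar set.

Finally, if $(p,v)$ is any attracted pair, then $p+qv\in\mathcal A$ for some $q\in\mathbb Q+i\mathbb Q$, and $(p+qv,v)$ is also attracted. So all attracted pairs lie in countably many images of the preceding set under linear automorphisms. □

For Newton's method this gives our main result. "Almost every line" means $p+\mathbb Cv$ for Lebesgue almost every $(p,v)$. For lines through $x^\star$ it refers to almost every $v$.

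**Theorem 2.5.** *Let $F:\mathbb C^m\to\mathbb C^m$ be entire, with a simple zero $x^\star$. Then exactly one of the following holds.*

(a) *We have $x_m=x^\star$ whenever $x_1,\dots,x_m$ are defined by (1.2). They are defined for all but countably many $x_0$ on each complex line through $x^\star$, and $F$ has no other simple zero.*

(b) *Almost every complex line, and almost every complex line through $x^\star$, contains a nonpolar set of points $x_0$ whose Newton sequences are defined for all $n$ but converge to no simple zero of $F$. In particular, $R<\infty$.*

*Proof.* The alternatives exclude each other. Call $x_0$ a *breakdown point* if one of its Newton iterates is undefined.

We first show that, if $p$ is not a breakdown point, then each line $p+\mathbb Cv$ contains only countably many breakdown points. Let $W_n$ be the set of $\zeta$ for which the first $n$ iterates of $p+\zeta v$ are defined, with $W_0=\mathbb C$. Suppose that $W_n$ is open with countable complement. Then it is connected. The function $\det F'(N^n(p+\zeta v))$ is holomorphic on $W_n$ and nonzero at $\zeta=0$, so it has countably many zeros. Hence $W_{n+1}$ is also open with countable complement, and the claim follows by induction. Taking $p=x^\star$ and applying Fubini's theorem, we see that the breakdown points form a null set in $\mathbb C^m$.

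Suppose that $N$ terminates in $m$ steps at $x^\star$. On each line through $x^\star$, the identity theorem gives $N^m\equiv x^\star$ on the connected set $W_m$. Every simple zero is a fixed point of $N$, so it must equal $x^\star$. Thus (a) holds.

Otherwise $N$ does not terminate in $m$ steps at any simple zero, since termination at another one would exclude $x^\star$. The simple zeros are isolated, hence countably many. The domain $\{\det F'\ne0\}$ of $N$ is pseudoconvex, so Theorem 2.4 applies at each of them.

Let $S$ be the complement of the union of their basins. Suppose that a line meets $S$ in a polar set. By (P2) the rest of the line is connected. It is covered by disjoint open basins, so it lies in one of them. The line is then attracted to one simple zero, which is $x^\star$ if the line passes through $x^\star$.

By Theorem 2.4, almost every line of either family therefore meets $S$ in a nonpolar set. Almost every such line contains only countably many breakdown points, and removing them leaves a nonpolar set. Thus (b) holds. □

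The identity $F(x_n)=F'(x_n)(x_n-x_{n+1})$ shows that the limit of a convergent Newton sequence is a zero. If all zeros of $F$ are simple, the sequences in (b) therefore do not converge at all.

**Corollary 2.6.** *Let $F:\mathbb C^m\to\mathbb C^m$ be entire.*

(i) *Method (1.2) is well defined and convergent for every $x_0$ if and only if $F'$ is invertible everywhere and $F\circ N^m\equiv0$. In that case $F$ has exactly one zero.*

(ii) *If this holds for $F-y$ for all $y$ in a nonempty open set, then $F$ is bijective. For every $y\in\mathbb C^m$, the point $F^{-1}(y)$ is then obtained by $m$ Newton steps for $F-y$ from any initial point.*

*Proof.* (i) If the method is always defined and convergent, then $F'$ is invertible everywhere, $F$ has a zero, and all its zeros are simple. Alternative (b) of Theorem 2.5 is impossible, so (a) holds. The converse is immediate.

(ii) Let $N_y$ be the Newton operator of $F-y$. The map $(x,y)\mapsto N_y^m(x)$ is entire. For $y$ in the given open set it is independent of $x$ and satisfies $F(N_y^m(x))=y$. Both identities extend to all $y$. Writing $G(y)=N_y^m(x)$, we get $F\circ G=\mathrm{id}$ and $G(F(x))=N_{F(x)}^m(x)=x$. □

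In two unknowns, the polynomial operators with infinite radius can be written down explicitly.

**Proposition 2.7.** *Let $F:\mathbb C^2\to\mathbb C^2$ be polynomial, or entire with constant Jacobian determinant, and let $x^\star$ be a simple zero. Then $R=\infty$ if and only if, in suitable affine coordinates $(\xi_1,\xi_2)$ centered at $x^\star$,*

$$F=L\bigl(\xi_1,\ \xi_2+q(\xi_1)\bigr), \tag{2.5}$$

*where $L$ is linear and invertible, and $q$ is entire with $q(0)=q'(0)=0$.*

*Proof.* The Newton operator of (2.5) is $(0,\xi_1q'(\xi_1)-q(\xi_1))$. Its second iterate vanishes, so $R=\infty$.

Conversely, let $R=\infty$, and normalize so that $x^\star=0$ and $F'(0)=I$. A polynomial without zeros is constant, so $\det F'$ is constant in both cases. Differentiating (1.2) gives

$$N'=(F')^{-1}F''\bigl((F')^{-1}F,\ \cdot\ \bigr).$$

Its trace is the derivative of $\log\det F'$ along $(F')^{-1}F$, which is zero. Theorem 2.5 gives $N\circ N\equiv0$, so $\det N'\equiv0$ as well. Thus $N'$ is nilpotent at every point.

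We now use the classical description of plane maps with nilpotent derivative (see [5] for polynomials), and include the argument. If $N\not\equiv0$, then on some open set $N=\iota\circ\pi$, where $\pi$ is a submersion onto a disc with connected fibers and $\iota$ is an embedding. There the kernel and range of $N'$ both equal $\mathbb C\,\iota'(\pi(x))$. Each fiber thus has constant tangent direction and is part of a line. By the identity theorem, $N$ is constant on that whole line.

Different fibers carry different values of $N$, so these lines are disjoint. They are therefore parallel to a single vector $e$. Hence $N'e=0$ and the range of $N'$ lies in $\mathbb Ce$, first on an open set and then everywhere. After a linear conjugation,

$$N(\xi)=\Bigl(0,\ \sum_{k\ge2}p_k\xi_1^k\Bigr).$$

This also covers $N\equiv0$. It is the Newton operator of (2.5) with $L=I$ and $q(t)=\sum_{k\ge2}p_kt^k/(k-1)$.

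Finally, $N$ determines the normalized operator $F$. Indeed, comparing homogeneous parts in $F(x)=F'(x)(x-N(x))$ gives

$$(k-1)F_k=\sum_{j=1}^{k-1}F_j'\,N_{k-j+1}\qquad(k\ge2).$$

So $F$ has the form (2.5). □

We turn to explicit upper bounds for the radius. From here on, $\mathcal X$ may be any complex Banach space.

**Theorem 2.8.** *Suppose that $N$ does not terminate at the simple zero $x^\star$. Let $j\ge0$, $0<r<R$ and $U(w,\delta)\subseteq U(x^\star,r)$, with $\delta>0$, be such that*

$$N^j\bigl(U(w,\delta)\bigr)\subseteq N^{j+1}\bigl(U(x^\star,r)\bigr). \tag{2.6}$$

*Then, with $s=\|w-x^\star\|$,*

$$R\le s+\frac{(r+s)^2}{\delta}. \tag{2.7}$$

*If $j=0$, nontermination follows from (2.6) and need not be assumed. If $\mathcal X=\mathbb C^m$ and $N$ does not terminate, balls satisfying (2.6) exist with $j=m$.*

*Proof.* Let $x^\star=0$ and $M_n=\sup_{U(0,r)}\|N^n\|$. Then $M_n>0$ and $M_n\to0$. By (2.1) and (2.6), there is a constant $C$ such that, for large $n$,

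$$\sup_{U(w,\delta)}\|N^n\|\le M_{n+1}\le CM_n^2.$$

If (2.7) fails, choose $t$ with $(r+s)^2/\delta<t<R-s$. Then $\delta\le r+s<t$, and

$$\theta=\frac{\log\bigl(t/(r+s)\bigr)}{\log(t/\delta)}>\frac12.$$

For large $n$ we have $\|N^n\|\le1$ on $U(w,t)$. Hadamard's three circles theorem, applied on each complex line through $w$, gives

$$M_n\le\sup_{U(w,r+s)}\|N^n\|\le(CM_n^2)^\theta.$$

This is impossible for large $n$, because $2\theta>1$ and $0<M_n\to0$.

Next let $j=0$. If $N^n$ vanishes on $U(0,r)$, then $N^{n-1}$ vanishes on $U(w,\delta)$, and hence on $U(0,r)$. Descending to $n=0$ gives a contradiction, so $N$ does not terminate.

For the last assertion, apply Lemma 2.2 with $l=1$ on a small invariant ball $U(0,r)$. For a small neighborhood $V'$ of $z$, the set $\pi^{-1}(\pi(N(V')))$ is open and nonempty. Any ball inside it satisfies (2.6) with $j=m$. □

The condition in [2] bounds $F''(x^\star)$ by a separate constant $\gamma_0$. When that derivative is also invertible in one direction, it limits the radius, whatever the higher derivatives are.

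**Theorem 2.9.** *Let $A$ be as in (2.1), with $\|A\|\le\gamma_0$. Suppose that, for some unit vector $v$ and some $\sigma>0$, the operator $A(v,\cdot)$ is invertible and $\|A(v,\cdot)^{-1}\|\le1/\sigma$. Then*

$$R\le\frac{\gamma_0+2\sigma}{\sigma^2}.$$

*Proof.* Let $x^\star=0$. Put $\eta=\sigma/(\sigma+\gamma_0)$ and $\delta_0=2\sigma\eta-\gamma_0\eta^2$, and fix $0<\delta<\delta_0$. For small $t>0$,

$$t^{-2}N\bigl(t(v+h)\bigr)=A(v,v)+2A(v,h)+A(h,h)+E_t(h).$$

By (2.1) and Cauchy's estimates, $E_t$ and $E_t'$ tend to $0$ uniformly on $\|h\|\le\eta$ as $t\to0$. For $\|y\|<\delta$, consider the map

$$h\longmapsto\tfrac12A(v,\cdot)^{-1}\bigl(y-A(h,h)-E_t(h)\bigr)\qquad(\|h\|\le\eta).$$

Its values have norm at most $(\delta+\gamma_0\eta^2+o(1))/(2\sigma)<\eta$. Its Lipschitz constant is at most $\gamma_0\eta/\sigma+o(1)<1$. For small $t$ it therefore has a fixed point, for every such $y$. This shows that

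$$U\bigl(t^2A(v,v),t^2\delta\bigr)\subseteq N\bigl(U(0,t(1+\eta))\bigr).$$

For small $t$, the ball on the left lies in $U(0,t(1+\eta))$. Apply Theorem 2.8 with $j=0$, then let $t\to0$ and $\delta\to\delta_0$. We obtain

$$R\le\frac{(1+\eta)^2}{\delta_0}=\frac{\gamma_0+2\sigma}{\sigma^2}.\qquad\square$$

We now compare these results with earlier ones. Let

$$\gamma=\sup_{k\ge2}\Bigl\|\frac{F'(x^\star)^{-1}F^{(k)}(x^\star)}{k!}\Bigr\|^{1/(k-1)},$$

and suppose that $U(x^\star,1/\gamma)\subseteq\mathcal D$. Under the hypotheses of Theorem 2.9, the classical lower bound [18], [20] becomes one half of an estimate that does not depend on the dimension:

$$\frac{5-\sqrt{17}}{4\gamma}\le R\le\frac{\gamma_0+2\sigma}{\sigma^2}.$$

We quote the classical constant because the larger value $(5-\sqrt{13})/(6\gamma)=0.232\ldots/\gamma$ in [2, Theorem 2.3] does not give an invariant ball. The function $F(x)=x-x^2/(1-x)$ has $\gamma_0=\gamma=1$, and $N(0.23)=-0.284\ldots$.

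Potentials of the form $\lim d^{-n}\log\|T^n\|$ are standard in complex dynamics. In one variable they come from Böttcher's coordinate, and Theorem 2.4 is then classical. Hubbard and Papadopol [9] studied them in several variables, with $d$ the degree of the leading homogeneous part of $T$. If that part has a nontrivial zero, this potential can be identically $-\infty$. Favre and Jonsson [6] found the correct normalization for dominant superattracting germs in dimension two by means of valuations. For those germs, their result is stronger than Lemma 2.3.

Lemma 2.3 needs no restriction on the dimension, the rank or the leading part. The use of a bounded psh function to distinguish a basin from $\mathbb C^m$ appears in [7]. By contrast, the basin of an attracting fixed point of an automorphism of $\mathbb C^m$, where convergence is only linear, is always biholomorphic to $\mathbb C^m$ [16].

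**Remark 2.10.** *Theorem 2.4 also applies to the Halley, Chebyshev and multistep Newton methods at a simple zero. It applies to the secant method with divided difference $\int_0^1F'(x+t(y-x))\,dt$, regarded as a map on pairs, with $2m$ in place of $m$.*

*For general $T$, polar sets cannot be replaced by sets of area zero. The map $T(z)=z^2/(1+cz^2)$ is conjugate under $1/z$ to $z^2+c$. For large $|c|$ its basin has full measure, yet it does not terminate. We do not know whether Newton's method for an entire map can converge to one simple zero almost everywhere without terminating.*

**Remark 2.11.** *Let $F$ be an entire map of $\mathbb C^m$ that has a zero $x^\star$ and satisfies $F'=P(F)$, as in [2, Remark 2.7]. Assume that $P$ is entire and $P(0)$ is invertible. By the symmetry of $F''$, the matrix $J(t)=F'(x^\star+tv)$ solves the linear equation*

$$J'=MJ,\qquad M(t)y=\bigl[P'(F(x^\star+tv))\,y\bigr]v.$$

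*Hence $F'$ is invertible everywhere, and $F\circ N^m$ is entire. By Corollary 2.6, global convergence can then be tested without knowing $x^\star$. Choose $x_0$ from any probability density and take $m$ steps in exact arithmetic. With probability one, $R=\infty$ if and only if $F(x_m)=0$.*

The following examples show that the bounds and hypotheses above cannot simply be improved or dropped.

**Example 2.12.** Let $F_1(\xi)=\xi_1$ and $F_i(\xi)=\xi_i-\xi_{i-1}^2$ for $2\le i\le m$. The point $y=N(\xi)$ is given by

$$y_1=0,\qquad y_i=\xi_{i-1}(2y_{i-1}-\xi_{i-1}).$$

If $\xi_j$ is the first nonzero coordinate of $\xi$, then $y_1=\dots=y_j=0$, and $y_{j+1}=-\xi_j^2\ne0$ when $j<m$. Thus $R=\infty$, and exactly $m$ steps are needed whenever $\xi_1\ne0$.

**Example 2.13.** For $F(x)=x/(1-x)$ on $\mathbb C\setminus\{1\}$ we have $N(x)=x^2$ and $R=1$. Taking $j=0$, $w=0$ and $\delta=r^2$ gives equality in (2.7).

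**Example 2.14.** Let $G:\mathbb C^k\to\mathbb C^k$ be entire, with $G(0)=0$ and $G'$ invertible everywhere. Using a scaling familiar from the Jacobian problem [5], define the entire map

$$F(t,x)=\bigl(t,\ G(tx)/t\bigr),\qquad F(0,x)=\bigl(0,G'(0)x\bigr).$$

Then $\det F'(t,x)=\det G'(tx)\ne0$. The first Newton step gives $t=0$, and the second gives $x=0$, so $R=\infty$. For $G(x)=e^x-1$, the map $F$ is not injective. Hence Proposition 2.7 does not extend to all entire maps, and a single value of $y$ is not enough in Corollary 2.6(ii).

**Example 2.15.** The function $F(x)=e^x-1$ of [2, Example 2.8] has Newton operator $\varphi(x)=x-1+e^{-x}$. On $\mathbb R$ we have $\varphi(x)>0$ for $x\ne0$, and $\varphi(x)<x$ for $x>0$. The method converges from every real $x_0$, but never reaches $0$ unless $x_0=0$. So the termination theorem fails over the reals.

On $\mathbb C$, the estimate $|\varphi(z)|\le(e-2)|z|^2$ for $|z|\le1$ gives $R\ge1$. By Rouché's theorem, $\varphi(U(0,r))$ contains a disc about $0$ of radius $(\frac12-o(1))r^2$ as $r\to0$. Theorem 2.8 then gives $R\le2$.

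Finally, let $\mathcal X$ be the complex space $C[0,1]$ with the product

$$(xy)(s)=\int_0^sx(s-t)\,y(t)\,dt.$$

Then $\|x^j\|\le\|x\|^j/(j-1)!$. The operator $F(x)=\sum_{j\ge1}x^j/j!$ again has Newton operator $\varphi$, understood as a power series in this algebra. The scalar iterates have expansions $\varphi^n(z)=\sum_{j\ge2^n}c_{n,j}z^j$, and $|c_{n,j}|\le1$ because $\varphi$ maps $\Delta$ into itself. Hence, for every $r$,

$$\sup_{\|x\|\le r}\|N^n(x)\|\le\sum_{j\ge2^n}\frac{r^j}{(j-1)!}\longrightarrow0,$$

so $R=\infty$. If $x_0$ is a nonzero constant $\varepsilon$, however, then

$$x_n(s)=\sum_{j\ge2^n}c_{n,j}\,\varepsilon^j\frac{s^{j-1}}{(j-1)!}$$

is not the zero function for any $n$. So the termination theorem also fails in infinite dimension.
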